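# When Does Re-Planning Pay? An Erlang Loss Law for Multistage Robust Planning with Additive Shock Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner who protects against at most Γ adverse periods can fix the whole plan in advance or revise it as shocks are observed. This study determines the largest possible value of revision. Decisions may be coupled across periods by arbitrary deterministic convex constraints and costs. Each period's decision precedes its shock, and shock costs are additive and do not depend on later decisions. For every finite downward-closed uncertainty set, an explicit recursion characterises the largest share of the robustness premium that re-planning can recover. Under one integer budget Γ, the supremum of this share over all horizons is exactly the Erlang loss probability $B(\Gamma,\Gamma)\sim\sqrt{2/(\pi\Gamma)}$. Under cumulative integer budgets with total Γ, the static premium is at most $(1+1/\Gamma)^\Gamma<e$ times the adaptive premium, and this factor is sharp. Under $m$ budgets of size Γ with weights in $[0,1]$, the largest share has order $\min\{1,\sqrt{\ln(2m)/\Gamma}\}$. None of these bounds depends on the horizon, the dimension of the decisions, or the cost coefficients.

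**Keywords:** robust optimisation; budgeted uncertainty; multistage planning; adaptivity gap; Erlang loss formula; capacity planning

**MSC:** 90C17; 90C47; 90C25

## 1. Introduction

Trucks, staff, and production capacity are often reserved before the conditions in which they will be used are known. Budgeted robust optimisation [1] protects such commitments against a limited number of adverse periods and leads to compact models. The resulting plan is static. An adjustable policy [2] can do better, because each observed shock reduces the number that may still occur. Its scenario tree, however, grows exponentially with the budget, and it requires suppliers who accept late changes.

Karbassi Yazdi, Durán, and Derpich [3] recently analysed the static problem for truck capacity in a cross-border corridor. They identified the budget at which protection becomes worthwhile, and extended their model with an annual emission cap and a second budget for capacity loss. They left the value of dynamic re-planning as a research direction. Their extensions show where the difficulty lies. An annual cap links the monthly decisions, so an adaptive planner can postpone exposure until some budget has been spent. The problem then no longer separates by month.

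This study treats the question for all convex planning problems with the same timing and additive shock structure. The *robustness premium* is the optimal worst-case cost minus the optimal nominal cost. Three research questions are addressed:

**RQ1:** Under a single budget, what share of the static premium can unrestricted re-planning remove?

**RQ2:** How does the answer change when the budget is released over time, as in Bertsimas and Thiele [4]?

**RQ3:** How does the answer grow with the number of budgets?

The contributions are threefold. All hold under Assumptions A1–A5 of Section 3.1 and derive from an exact characterisation for finite downward-closed uncertainty sets (Proposition 1).

First, under one integer budget Γ, re-planning removes at most the share $B(\Gamma,\Gamma)$ of the premium, and no smaller constant is valid (Theorem 1). Here $B$ is Erlang's loss formula. The two-parameter formula $B(\Gamma,s)$ also gives the sharp comparison with any two-stage stochastic programme that expects $s$ shocks.

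Second, under cumulative integer budgets, the sharp share is the probability that a Poisson process exhausts one of the budgets, given that it respects all of them (Theorem 2). The best uniform ratio between the static and adaptive premiums is $e$.

Third, for $m$ weighted budgets, the largest share is determined up to an absolute constant for all $m$ and all integers Γ (Theorem 3). Static plans are asymptotically optimal throughout this class exactly when $\Gamma/\ln(2m)\to\infty$.

Section 2 reviews related work, and Section 3 presents the models and the recursion. Section 4 states the main results, Section 5 interprets them, and Section 6 concludes. Proofs are collected in Appendices A–D.

## 2. Literature Review

### 2.1. Static and Adjustable Robust Solutions

Ben-Tal et al. [2] show that static solutions are optimal for linear programmes with constraint-wise uncertainty. Marandi and den Hertog [5] extend this to nonlinear problems under conditions that include concavity in the uncertain parameters. Shortage costs are convex in demand, so exact equivalence cannot be expected for them.

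A second line of work bounds the gap through the geometry of the uncertainty set. It uses symmetry [6,7], a measure of non-convexity [8], or shrinkage factors [9]. A third line studies richer policies. Affine policies are optimal for one-dimensional systems with interval uncertainty [10]. They give an $O(\log n/\log\log n)$ approximation for two-stage covering problems with $n$ recourse variables under a budget [11]. Piecewise affine policies have multistage guarantees that depend on the dimension of the uncertainty [12].

These studies allow later decisions to repair earlier shocks, which the present model excludes. In return, the present model admits arbitrary convex coupling and yields exact, dimension-free constants. Goerigk et al. [13] use a timing close to the present one for two-stage combinatorial problems. They analyse complexity and measure the gap to static solutions numerically.

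### 2.2. Online Selection

The proofs regard the adversary as an online algorithm that selects periods. This links the problem to multi-unit prophet inequalities and online contention resolution [14,15]. The closest result is that of Aminian et al. [16]. They show that $1-B(k,k)$ is the optimal selectability of a *stationary* contention resolution scheme for choosing $k$ items, and they also obtain the two-parameter Poisson ratio as a guarantee. Losses of order $\sqrt{\log m/k}$ appear there and in random-order online packing [17].

In those problems, the values of the items or their distributions do not react to the selector's choices. Here the planner sets each value after seeing the earlier choices. This changes the answers. For $m$ separate unit budgets, contention resolution retains $1/2$, whereas the adaptive premium can approach $1/(m+1)$ of the static premium (Section 4.3).

Stradi et al. [18] study adversarial allocation with a known spending plan and obtain additive regret bounds. The marginal probabilities below play the role of such a plan. The recursion is in the spirit of Dresher's inspection game [19].

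### 2.3. Comparison of Related Studies

**Table 1.** Position of the present study.

| Ref. | Setting | Result |
|---|---|---|
| [3] | Static budgeted capacity planning | Exact break-even budget |
| [2,5] | Constraint-wise uncertainty | Conditions for no gap |
| [6–9] | Adjustable and stochastic programmes | Geometric bounds |
| [10–12] | Affine and piecewise affine policies | Optimality for intervals; size-dependent ratios |
| [14–17] | Online selection with exogenous values | Sharp constants and rates |
| This study | Coupled multistage convex planning with additive shock costs | Sharp adaptivity gaps |

## 3. Methodology

### 3.1. Modelling Assumptions

**A1—Periods and states.** In period $t=1,\dots,T$, the state $z_t$ belongs to a finite set $Z_t$ containing the nominal state $0$. The other states are called shocks.

**A2—Convex plans.** A plan $x=(x_1,\dots,x_T)$ consists of finite-dimensional vectors. It must belong to a nonempty convex set $X$ that does not depend on $z$.

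**A3—Additive shock costs.** The total cost is

$$F(x,z)=c(x)+\sum_{t=1}^T\Delta_t(x_1,\dots,x_t;z_t),\qquad \Delta_t(\,\cdot\,;0)=0.\tag{1}$$

All functions are real-valued, $c$ is bounded below on $X$, and $F(\cdot,z)$ is convex for every $z$. No sign restriction is placed on $\Delta_t$.

**A4—Commitment before observation.** The decision $x_t$ may depend on $z_1,\dots,z_{t-1}$, but not on $z_t$ or later states.

**A5—Downward-closed uncertainty.** The uncertainty set $U\subseteq Z_1\times\dots\times Z_T$ is nonempty. Resetting any coordinate of an element of $U$ to $0$ gives an element of $U$.

Recourse within a period, such as routing or spot purchases, is absorbed into the period's cost. The set $X$ and the function $c$ can represent initial investments, ramping limits, fleet balances, and annual caps. Continuous states are treated in Section 4.4.

### 3.2. Deterministic, Static, Adaptive, and Stochastic Models

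A policy is a map $\pi:U\to X$ whose component $\pi_t(z)$ depends only on $z_1,\dots,z_{t-1}$. The nominal, static, and adaptive values are

$$V_0=\inf_{x\in X}c(x),\qquad V_S=\inf_{x\in X}\max_{z\in U}F(x,z),\qquad V_A=\inf_\pi\max_{z\in U}F(\pi(z),z).\tag{2}$$

They satisfy $V_0\le V_A\le V_S$. The *recoverable share* of $U$ is

$$\beta(U)=\sup\frac{V_S-V_A}{V_S-V_0}.\tag{3}$$

The supremum is over all $X$ and $F$ satisfying A2–A3 with $V_S>V_0$, and is $0$ if there are none. Thus $V_A-V_0\ge(1-\beta(U))(V_S-V_0)$ in every instance.

Let $p=(p_1,\dots,p_T)$ be probability distributions on $Z_1,\dots,Z_T$. The corresponding two-stage stochastic programme has value

$$RP(p)=\inf_{x\in X}\Big\{c(x)+\sum_t\sum_{j\in Z_t}p_t(j)\Delta_t(x_1,\dots,x_t;j)\Big\}.\tag{4}$$

Let $\mathcal P(U)$ be the set of those $p$ that are the marginals of a distribution supported on $U$.

### 3.3. An Exact Recursion

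A history $h$ is *admissible* if it is an initial segment of an element of $U$. Write $hj$ for $h$ followed by state $j$. An admissible history of length $t-1<T$ is *blocked* if $hj$ is inadmissible for some $j$ with $p_t(j)>0$.

Set $R_p(h)=1$ for $h\in U$, and $R_p(h)=0$ for inadmissible or blocked $h$. For every other history, of length $t-1$, set

$$R_p(h)=\frac{R_p(h0)}{1+R_p(h0)-\sum_jp_t(j)R_p(hj)}.\tag{5}$$

Let $R_p(U)$ denote the value at the empty history.

**Proposition 1 (Exact recoverable share).** *Assume A1–A5.*

*(a) For every $p$,*

$$V_A-V_0\ge R_p(U)\,(RP(p)-V_0).$$

*If $p$ gives positive probability to some shock, equality holds in a piecewise-linear instance with $RP(p)>V_0$.*

*(b) $\beta(U)=1-\inf_{p\in\mathcal P(U)}R_p(U)$.*

The proof in Appendix A uses the fact that any sequence of decisions produced by a policy is itself a feasible static plan. Its expected cost in (4) is therefore at least $RP(p)$. The policy must account for this amount through exposure to shocks or through nominal cost. The number $R_p(h)$ is the fraction of the outstanding amount that the adversary can still collect.

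## 4. Results

Throughout, $N(\cdot)$ is a Poisson process of rate one. Erlang's loss formula for $k$ servers and offered load $s$ is

$$B(k,s)=\frac{s^k/k!}{\sum_{i=0}^k s^i/i!}=\mathbb P\big(N(s)=k\mid N(s)\le k\big).\tag{6}$$

### 4.1. A Single Budget

Let $a_t:Z_t\to\{0,1\}$, with $a_t(0)=0$, indicate the states that count against the budget. The *binary case* is $Z_t=\{0,1\}$ and $a_t(j)=j$.

**Theorem 1 (Erlang loss law).** *Assume A1–A4, and let $U=\{z:\sum_ta_t(z_t)\le\Gamma\}$ for an integer $\Gamma\ge1$.*

*(a) For every $p$, with expected count $s=\sum_t\sum_jp_t(j)a_t(j)$,*

$$V_A-V_0\ge(1-B(\Gamma,s))\,(RP(p)-V_0).\tag{7}$$

*(b) The value of re-planning satisfies*

$$V_S-V_A\le B(\Gamma,\Gamma)\,(V_S-V_0).\tag{8}$$

*(c) Both constants are best possible over all horizons, for every Γ and every $s>0$. In the binary case, $\beta(U)\to B(\Gamma,\Gamma)$ as $T\to\infty$.*

Stirling's formula and the central limit theorem give $B(\Gamma,\Gamma)\sim\sqrt{2/(\pi\Gamma)}$.

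The extremal instances are themselves capacity problems. Take identical periods, capacities $C_t\in[0,1]$, and

$$F(C,z)=\sum_t(z_t-C_t)^++\frac{\Gamma}{T}\Big(\sum_tC_t-(T-1)\Big)^+.\tag{9}$$

The first term is a shortage cost, and the second is a fine for exceeding an allowance on total contracted capacity. As $T\to\infty$, this one linking term makes re-planning as valuable as any convex coupling can.

### 4.2. Cumulative Budgets

For integers $1\le\Gamma_1\le\dots\le\Gamma_T=\Gamma$, consider

$$U=\Big\{z:\sum_{i\le t}a_i(z_i)\le\Gamma_t\ \text{ for all }t\Big\}.\tag{10}$$

Let $\mathcal G=\{\Gamma_1,\dots,\Gamma_T\}$ be the set of budget levels.

**Theorem 2 (Cumulative budgets).** *Assume A1–A4, and let $U$ be given by (10).*

*(a) The recoverable share satisfies*

$$\beta(U)\le\mathbb P\big(N(\gamma)=\gamma\text{ for some }\gamma\in\mathcal G\ \big|\ N(\gamma)\le\gamma\text{ for all }\gamma\in\mathcal G\big).\tag{11}$$

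*The right-hand side is the supremum of $\beta(U)$ over all sets (10) with the given levels $\mathcal G$.*

*(b) In every instance,*

$$V_S-V_0\le\Big(1+\frac1\Gamma\Big)^{\Gamma}(V_A-V_0).\tag{12}$$

*The factor is best possible for each total budget Γ. Hence $e$ is the best factor valid for all Γ.*

Theorems 1 and 2 are proved in Appendix B. Table 2 lists the constants.

**Table 2.** Supremum of the recoverable share.

| Total budget Γ | 1 | 2 | 4 | 10 | 100 | Limit |
|---|---|---|---|---|---|---|
| Single budget | 0.500 | 0.400 | 0.311 | 0.215 | 0.076 | $0$ |
| Cumulative budgets | 0.500 | 0.556 | 0.590 | 0.614 | 0.630 | $1-1/e$ |

### 4.3. Several Weighted Budgets

Now let $a_t:Z_t\to[0,1]^m$ with $a_t(0)=0$, let $\Gamma>0$, and consider

$$U=\Big\{z:\sum_ta_t(z_t)\le\Gamma\mathbf 1\Big\}.\tag{13}$$

This class includes separate budgets for different sources, overlapping regional budgets, and sliding windows. Unequal budgets can be rescaled to the smallest one.

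**Theorem 3 (Several budgets).** *Assume A1–A4.*

*(a) Every set (13) satisfies $\beta(U)\le16\sqrt{\ln(2m)/\Gamma}$.*

*(b) For all integers $m,\Gamma\ge1$, the supremum of $\beta(U)$ over the sets (13) is at least $\min\{\tfrac12,\tfrac15\sqrt{\ln(2m)/\Gamma}\}$.*

*(c) For any two sets $U,U'$ satisfying A5 on the same state space,*

$$\frac{\beta(U\cap U')}{1-\beta(U\cap U')}\le\frac{\beta(U)}{1-\beta(U)}+\frac{\beta(U')}{1-\beta(U')}.\tag{14}$$

The proof is in Appendix C. The lower bound uses $m$ consecutive seasons, each with its own budget Γ. For long seasons, the ratio of the adaptive to the static premium can approach $\eta_m$, where

$$\eta_0=1,\qquad\eta_{i+1}=\eta_i\big(1-B(\Gamma,\eta_i\Gamma)\big).\tag{15}$$

For $\Gamma=1$, this gives $\eta_m=1/(m+1)$.

### 4.4. Continuous Deviations, Uncertain Constraints, and Computation

The following consequences are proved in Appendix D. For infinite state sets, the maxima in (2) are read as suprema.

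**Corollary 1 (Continuous deviations).** *Assume A2–A4.*

*(a) Let all $z_t$ range over $[0,1]$, or all over $[-1,1]$, with $a_t(z_t)=|z_t|$ and integer budgets. If $F$ is also convex in $z$, the bounds (8), (11), and (12) remain valid. They remain best possible even for jointly convex piecewise-linear $F$.*

*(b) The bound of Theorem 3(a) holds for arbitrary state sets, without convexity in $z$, if $X$ is compact, each $F(\cdot,z)$ is continuous, and $V_S<\infty$.*

For example, part (b) bounds the share by $14/\Omega$ for the set $\{z:\|z\|_\infty\le1,\ \|z\|_2\le\Omega\}$.

**Corollary 2 (Row-wise uncertain constraints).** *Assume A1, A2, and A4. Let $F_1,\dots,F_m$ satisfy A3 on the same $X$, with nonnegative nominal parts. Let each row have its own state sequence with at most Γ shocks, and suppose that $b=16\sqrt{\ln(2m)/\Gamma}<1$. If a policy observing the past states of all rows always keeps every $F_i\le1$, then*

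$$\inf_{x\in X}\max_i\max_{z^i}F_i(x,z^i)\le\frac1{1-b}.$$

**Corollary 3 (Approximation scheme).** *In Theorem 1, let every shock count against the budget, and let $V_0\ge0$. Suppose that $X$ is an explicitly given rational polyhedron and that*

$$F(x,z)=f_0(x)+\sum_tf_t(x_1,\dots,x_t;z_t),$$

*where $f_0$ and each $f_t(\cdot;j)$ are explicit maxima of rational affine functions. For every fixed $\varepsilon>0$, a policy with worst-case cost at most $(1+\varepsilon)V_A$ can be computed in polynomial time, with $T$ and Γ part of the input.*

## 5. Discussion and Managerial Implications

### 5.1. Theoretical Implications

**The size of the budget controls the largest gain.** The premium itself depends on the costs. The bound on its recoverable share does not, and it is unaffected by adding periods, products, or linking constraints.

**The release of the budget matters.** A single large budget makes static plans nearly optimal. With the same total released gradually, re-planning can recover close to 63% of the premium. Each level at which the adversary may run out of shocks gives the planner another opportunity to take exposure at no risk.

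### 5.2. Managerial Insights

**Insight 1—Two static solves bound the value of flexibility.** Corollary 1(a) covers the continuous relaxations of Models M1 and M3 of [3]. For M1, that study reports a nominal objective of 51.76 million USD and a worst-case objective of 55.57 million USD at $\Gamma=4$. Since $B(4,4)=32/103$, monthly re-planning could lower the worst-case cost by at most about 1.2 million USD, or 2.1%. This illustration uses the designed data of [3] and ignores the integrality of trips.

**Insight 2—A second risk source has a bounded effect.** The continuous relaxation of Model M1-DC of [3] attains its static worst case at binary demand and capacity states. Restricting the adversary to these states can only lower $V_A$. With demand budget 4 and capacity budget 2, (8) and (14) therefore limit the recoverable share to 53%.

### 5.3. Generalisability and Boundary Conditions

The requirement that shock costs do not depend on later decisions cannot be dropped. For $z_1\in\{0,1\}$, $x_2\in[0,1]$, and $F=|x_2-z_1|$, one has $V_0=V_A=0$ and $V_S=1/2$ at every budget $\Gamma\ge1$.

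In Proposition 1 and Theorems 1–3, convexity is used only to identify $V_S$ with $\max_{p\in\mathcal P(U)}RP(p)$. Without convexity, these results hold when $V_S$ is replaced by the best worst-case expected cost of a finite lottery over static plans.

## 6. Conclusions, Limitations, and Future Research

### 6.1. Conclusions

Under A1–A5, the largest value of re-planning is determined by the uncertainty set through recursion (5). The sharp share is an Erlang loss probability for one integer budget. The sharp uniform premium ratio is $e$ for cumulative integer budgets. For $m$ weighted budgets, the largest share has order $\min\{1,\sqrt{\ln(2m)/\Gamma}\}$.

### 6.2. Limitations

The results concern worst-case cost, and a particular instance may gain much less than the bound. The model excludes advance warnings and backlog that must be repaired by later decisions. The constants in Theorem 3(a,b) have not been optimised.

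### 6.3. Future Research

The exact share for $m$ overlapping budgets is not determined here. It would also be useful to identify systems with carry-over in which base-stock or affine policies obey a comparable law.

## Appendix A. Proof of Proposition 1

Fix $p$. A function $g$ from admissible histories to $[0,1]$ is a *certificate* if every admissible $h$ of length $t-1<T$ with $g(h)>0$ is unblocked and satisfies

$$g(h)\big(1+g(h0)-\bar g(h)\big)\le g(h0),\qquad\bar g(h)=\sum_{j:\,p_t(j)>0}p_t(j)g(hj).\tag{A1}$$

**Step 1 (a certificate gives an adversary).** The claim is that

$$V_A-V_0\ge g(\varnothing)\,(RP(p)-V_0)^+.\tag{A2}$$

Fix a policy and put $r_0=RP(p)-V_0$. Suppose that an admissible history $h$ of length $t-1$ has been constructed. It determines $x_1,\dots,x_t$, and hence

$$\delta_t(j)=\Delta_t(x_1,\dots,x_t;j),\qquad r_t=r_{t-1}-\sum_jp_t(j)\delta_t(j).$$

There is a state $z_t$ such that $hz_t$ is admissible and

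$$\delta_t(z_t)+g(hz_t)\,r_t^+\ge g(h)\,r_{t-1}^+.\tag{A3}$$

If $g(h)=0$, take $z_t=0$, which is admissible by Assumption A5. Otherwise $h$ is unblocked. Let $z_t$ maximise the left-hand side over $0$ and the support of $p_t$, and let $W$ be the maximum. State $0$ gives $W\ge g(h0)r_t^+\ge0$. Averaging under $p_t$ gives $W\ge r_{t-1}-r_t+\bar g(h)r_t^+$, so

$$r_{t-1}\le W+(1-\bar g(h))\,r_t^+.$$

Inequality (A1) is equivalent to $g(h)(1-\bar g(h))\le(1-g(h))g(h0)$. Therefore

$$g(h)\,r_{t-1}\le g(h)W+(1-g(h))\,g(h0)\,r_t^+\le W.$$

Together with $W\ge0$, this proves (A3).

The construction ends with some $z\in U$ and $x=\pi(z)\in X$. By (4), $c(x)-V_0\ge r_T$. Also $c(x)-V_0\ge0$. Summing (A3) over $t$ gives

$$F(x,z)-V_0\ge\sum_t\delta_t(z_t)+r_T^+\ge g(\varnothing)\,r_0^+,$$

which proves (A2).

**Step 2 (the recursion is a certificate).** On $0\le b\le a\le1$, the function $a/(1+a-b)$ takes values in $[0,1]$ and is nondecreasing in both arguments. If a history is admissible and unblocked, it remains so when entries are reset to $0$. Backward induction now shows that $R_p$ is well defined, lies in $[0,1]$, and does not decrease when entries are reset to $0$. In particular,

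$$R_p(hj)\le R_p(h0).\tag{A4}$$

By (5), $R_p$ is a certificate. This proves the inequality in (a).

**Step 3 (extremal instance).** Suppose that $p$ gives positive probability to some shock. Let $x_t=(\delta_t(j))_{j\ne0}$ range over nonnegative vectors, put $\delta_t(0)=0$, and define

$$F(x,z)=\Big(1-\sum_t\sum_jp_t(j)\delta_t(j)\Big)^++\sum_t\delta_t(z_t).\tag{A5}$$

Then $V_0=0$ and $RP(p)=1$. Starting from $r_0=1$, use the following policy at a history $h$ of length $t-1$.

- If $h$ is blocked by state $j$, set $\delta_t(j)=r_{t-1}/p_t(j)$, set the other components to zero, and put $r_t=0$.
- Otherwise, put $r_t=r_{t-1}/(1+R_p(h0)-\sum_jp_t(j)R_p(hj))$ and $\delta_t(j)=r_t(R_p(h0)-R_p(hj))$. These components are nonnegative by (A4).

In both cases, $\sum_jp_t(j)\delta_t(j)=r_{t-1}-r_t$. Moreover, for every admissible $hj$,

$$\delta_t(j)+R_p(hj)\,r_t=R_p(h)\,r_{t-1}.$$

The total cost $r_T+\sum_t\delta_t(z_t)$ thus equals $R_p(U)$ for every $z\in U$. With Step 2, this gives $V_A=R_p(U)$ and completes (a).

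Applying (A2) to this instance also shows that every certificate satisfies

$$g(\varnothing)\le R_p(U).\tag{A6}$$

If $p$ is concentrated on the nominal sequence, then $R_p(U)=1$ and (A6) is immediate.

**Step 4 (minimax).** For finitely many real convex functions $\varphi_i$ on a convex set, the theorem of Fan, Glicksberg, and Hoffman [20] gives

$$\inf_x\max_i\varphi_i(x)=\max_\mu\inf_x\sum_i\mu_i\varphi_i(x),\tag{A7}$$

where $\mu$ ranges over probability vectors. By (1), it follows that $V_S=\max_{p\in\mathcal P(U)}RP(p)$. Part (a) then yields $\beta(U)\le1-\inf_{p\in\mathcal P(U)}R_p(U)$.

Conversely, let $p\in\mathcal P(U)$ with $R_p(U)<1$. Instance (A5) has $V_0=0$, $V_S\ge1$, and $V_A=R_p(U)$. Its share is at least $1-R_p(U)$. □

## Appendix B. Proofs of Theorems 1 and 2

A *checkpoint* is a pair $(s,\gamma)$ with $s\ge0$ and γ a positive integer. For a finite nonempty set $\mathcal C$ of checkpoints, put

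$$\rho(\mathcal C)=\frac{\mathbb P(N(s)<\gamma\text{ for all }(s,\gamma)\in\mathcal C)}{\mathbb P(N(s)\le\gamma\text{ for all }(s,\gamma)\in\mathcal C)}.$$

**Lemma B1.** *Let $U$ be given by (10), and let $\Lambda_t=\sum_{i\le t}\sum_jp_i(j)a_i(j)$. Suppose that for each $t$ there is a checkpoint $(s,\gamma)\in\mathcal C$ with $\Lambda_t\le s$ and $\gamma\le\Gamma_t$. Then $R_p(U)\ge\rho(\mathcal C)$.*

**Proof. Step 1 (Poisson ratios).** Let $S$ be the last checkpoint time. For $0\le\tau\le S$ and integers $n\ge0$, define

$$\gamma(\tau)=\min\{\gamma:(s,\gamma)\in\mathcal C,\ s\ge\tau\},$$

$$A_n(\tau)=\mathbb P\big(n+N(s-\tau)\le\gamma\text{ for all }(s,\gamma)\in\mathcal C\text{ with }s\ge\tau\big).$$

The function $\gamma(\tau)$ is nondecreasing, and $A_n(\tau)>0$ exactly when $n\le\gamma(\tau)$. Put

$$G_n(\tau)=A_{n+1}(\tau)/A_n(\tau)\quad\text{if }n<\gamma(\tau),\qquad G_n(\tau)=0\quad\text{otherwise}.$$

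Then $0\le G_n\le1$ and $G_0(0)=\rho(\mathcal C)$.

Between checkpoint times, $A_n(\tau)=\mathbb E\,A_{n+N(s-\tau)}(s)$, where $s$ is the next checkpoint time. Hence $A_n'=A_n-A_{n+1}$, and

$$G_n'=G_nD_n,\qquad D_n=G_n-G_{n+1}.\tag{B1}$$

At a checkpoint time $s<S$,

$$G_n(s)=G_n(s+)\quad\text{if }n<\gamma(s),\qquad G_n(s)=0\quad\text{otherwise}.\tag{B2}$$

Finally, $G_n(S)=1$ for $n<\gamma(S)$.

**Step 2 (concavity).** The sequence $G_0(\tau),\dots,G_{\gamma(\tau)}(\tau)$ is concave for every τ. For one checkpoint, this is the classical convexity of Erlang's formula in the number of servers [21]. The general case is proved backwards in time.

At time $S$, the sequence is $(1,\dots,1,0)$, which is concave. Operation (B2) restricts a concave sequence to an initial segment and lowers its last entry to zero, which preserves concavity.

Between checkpoint times, write $\gamma=\gamma(\tau)$ and $E_n=D_{n+1}-D_n$. By (B1),

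$$\begin{aligned}-E_n'&=G_nD_n-2G_{n+1}D_{n+1}+G_{n+2}D_{n+2}\\&=G_{n+2}E_{n+1}-(G_{n+1}+D_n+D_{n+1})E_n.\end{aligned}$$

In reversed time, this is a linear equation for $E_n$ with source term $G_{n+2}E_{n+1}$. Its solution stays nonnegative if the initial value and the source are nonnegative. The source vanishes for $n=\gamma-2$. Downward induction on $n$ gives $E_n\ge0$ for $0\le n\le\gamma-2$.

**Step 3 (finite time steps).** Fix $n$, and put $Q_n=G_{n+1}/G_n$ on the interval $\{\tau:n<\gamma(\tau)\}$. Between checkpoint times, either $Q_n\equiv0$ or $(\ln Q_n)'=E_n\ge0$. At a checkpoint time, $Q_n(s)$ equals $Q_n(s+)$ or $0$. Hence $Q_n$ is nondecreasing.

On the same interval, $1/G_n$ is continuous, with derivative $-(1-Q_n)$ between checkpoint times. For $n<\gamma(\tau)$ and $\tau\le\sigma\le S$, integration gives

$$\frac1{G_n(\tau)}\ge\frac1{G_n(\sigma)}+(\sigma-\tau)\big(1-Q_n(\sigma)\big).$$

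Equivalently,

$$G_n(\tau)\big(1+(\sigma-\tau)D_n(\sigma)\big)\le G_n(\sigma).\tag{B3}$$

**Step 4 (certificate).** For an admissible history of length $t$ with $n$ counted shocks, set $g=G_n(\Lambda_t)$. Suppose that $h$ has length $t-1$ and $g(h)>0$. By hypothesis, $n<\gamma(\Lambda_{t-1})\le\Gamma_t$, so every $hj$ is admissible. Moreover,

$$g(h0)-\bar g(h)=(\Lambda_t-\Lambda_{t-1})D_n(\Lambda_t).$$

Thus (B3) is exactly (A1), and (A6) proves the lemma. □

**Lemma B2.** *Let the checkpoints $(s_1,\gamma_1),\dots,(s_k,\gamma_k)$ increase strictly in both coordinates, and put $s_0=0$. In the binary case, take $k$ blocks of ν periods. In block $i$, let $\Gamma_t=\gamma_i$ and $p_t(1)=(s_i-s_{i-1})/\nu$. Then $R_p(U)=\rho(\mathcal C)+O(1/\nu)$ as $\nu\to\infty$, uniformly for fixed levels and bounded $s_k$.*

**Proof.** On admissible histories, $R_p$ depends only on the length $t$ and the count $n$. Denote it by $R^t_n$. Let period $t$ lie in block $i$, and write $\epsilon=p_t(1)$. Histories of length $t-1$ with count $\gamma_i$ are blocked. For $n<\gamma_i$, (5) gives

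$$R_n^{t-1}=\frac{R_n^t}{1+\epsilon(R_n^t-R_{n+1}^t)}=R_n^t-\epsilon R_n^t(R_n^t-R_{n+1}^t)+O(\epsilon^2).$$

Up to a local error $O(\epsilon^2)$, this is Euler's method for (B1) in reversed time, with the same terminal values and the truncations (B2). The only exception is the last period of each block, where $R^t_{\gamma_i}$ need not be zero. This adds an error $O(\epsilon)$ once per block. All values lie in $[0,1]$, where the vector field is smooth and Lipschitz. The discrete Grönwall inequality gives the claim. □

**Systematic sampling.** The following construction is due to Madow [22]. Let $y\in[0,1]^T$ have partial sums $Y_t\le\Gamma_t$, with $Y_0=0$. For θ uniform on $[0,1)$, put

$$\zeta_t=\lfloor Y_t+\theta\rfloor-\lfloor Y_{t-1}+\theta\rfloor.\tag{B4}$$

Then $\zeta\in\{0,1\}^T$, $\mathbb E\zeta=y$, and $\sum_{i\le t}\zeta_i=\lfloor Y_t+\theta\rfloor\le\Gamma_t$. In particular, the marginals in Lemma B2 belong to $\mathcal P(U)$ when $s_i=\gamma_i$ for all $i$.

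**Proof of Theorem 1.** Take $\mathcal C=\{(s,\Gamma)\}$, for which $\rho(\mathcal C)=1-B(\Gamma,s)$. Lemma B1 and Proposition 1(a) give (7) when $RP(p)\ge V_0$. Otherwise (7) is immediate.

Every $p\in\mathcal P(U)$ has $\Lambda_T\le\Gamma$. Lemma B1 with $\mathcal C=\{(\Gamma,\Gamma)\}$ and Proposition 1(b) therefore give (8).

Part (c) follows from Lemma B2 with $k=1$ and Proposition 1. □

**Proof of Theorem 2.** Every $p\in\mathcal P(U)$ has $\Lambda_t\le\Gamma_t$. Apply Lemmas B1 and B2 to $\mathcal C=\{(\gamma,\gamma):\gamma\in\mathcal G\}$. The right-hand side of (11) is $1-\rho(\mathcal C)$, so Proposition 1(b) proves (a).

Lemma B1 also applies to $\mathcal C^*=\{(1,1),\dots,(\Gamma,\Gamma)\}$. The ballot theorem [23] states that the partial sums $N_i$ of independent, identically distributed nonnegative integer variables satisfy

$$\mathbb P(N_i<i\text{ for }i=1,\dots,k\mid N_k)=(1-N_k/k)^+.$$

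Hence

$$\omega_k:=\mathbb P(N(i)<i\text{ for }i=1,\dots,k)=\mathbb E(1-N(k)/k)^+=e^{-k}k^k/k!.$$

The event defining $\omega_{k+1}$ requires $N(1)=0$. By independent increments,

$$\omega_{k+1}=e^{-1}\,\mathbb P(N(i)\le i\text{ for }i=1,\dots,k).$$

It follows that

$$\rho(\mathcal C^*)=\frac{\omega_\Gamma}{e\,\omega_{\Gamma+1}}=\Big(\frac{\Gamma}{\Gamma+1}\Big)^\Gamma.$$

This proves (12). Sharpness follows from (a) with $\mathcal G=\{1,\dots,\Gamma\}$. □

## Appendix C. Proof of Theorem 3

**Proof of (a). Step 1 (a potential).** Put $q=2\ln(2m)>1$ and $K=22q$. For $y>0$ and $s\ge0$, let $v(y,s)$ be the positive solution of

$$y=s(1-v/2)+K/v.\tag{C1}$$

The right-hand side decreases strictly in $v$, from $+\infty$ to a nonpositive limit. Thus $v$ is unique and smooth. With $w=(s/2+K/v^2)^{-1}$,

$$\partial_yv=-w,\qquad\partial_sv=(1-v/2)w,\qquad0<w\le v^2/K.\tag{C2}$$

For vectors $y,s$, write $v_i=v(y_i,s_i)$ and $w_i=w(y_i,s_i)$. As is common in online learning, the maximum is smoothed by a norm:

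$$u(y,s)=\Big(\sum_iv_i^q\Big)^{1/q}.$$

Setting $\lambda_i=(v_i/u)^{q-1}w_i$ gives

$$\partial_{y_i}u=-\lambda_i,\qquad\partial_{s_i}u=(1-v_i/2)\lambda_i.\tag{C3}$$

Fix $p\in\mathcal P(U)$. Put $\bar a_t=\sum_jp_t(j)a_t(j)$ and $s^t=\sum_{k>t}\bar a_k$. For an admissible history $h$ of length $t$, let $y(h)$ be the vector of unused budgets. Define

$$g(h)=\big(1-u(y(h),s^t)\big)^+$$

if all components of $y(h)$ are positive, and $g(h)=0$ otherwise.

**Step 2 (local stability).** Let $h$ have length $t-1$ and $g(h)>0$. Write

$$y=y(h),\qquad s=s^t,\qquad u_*=u(y,s+\bar a_t)<1.$$

Let $v_i^*\le u_*$ be the value of $v_i$ at this point. By (C1), $y_i>K>1$. Hence every $hj$ is admissible and has positive unused budgets. Consider the box

$$\mathcal B=\{(y-\alpha,s+\alpha'):\alpha,\alpha'\in[0,1]^m\}.$$

Parametrise segments in $\mathcal B$ by $[0,1]$, so that each coordinate has speed at most one. By (C2), $|(1/v_i)'|\le2/K\le1/11$ as long as $v_i\le4$. Along a segment starting at $(y,s+\bar a_t)$, this gives

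$$1/v_i\ge1/v_i^*-1/11\ge10/(11v_i^*),$$

so $v_i$ never reaches $4$. Therefore $v_i\le1.1v_i^*$, and $v_i\le u\le\hat u:=1.1u_*$ throughout $\mathcal B$.

Along any segment in $\mathcal B$, (C2) now yields

$$|(\ln v_i)'|\le\frac{2\hat u}K,\qquad|(\ln u)'|\le\frac{2\hat u}K,\qquad|(\ln w_i)'|\le\frac{w_i}2+2|(\ln v_i)'|\le\frac{5\hat u}K.$$

Consequently, $|(\ln\lambda_i)'|\le(4q+1)\hat u/K\le u_*/4$. With $\lambda_i^-=\min_{\mathcal B}\lambda_i$,

$$\lambda_i^-\le\lambda_i\le e^{u_*/4}\lambda_i^-\quad\text{on }\mathcal B.\tag{C4}$$

**Step 3 (certificate).** Let $u_j=u(y-a_t(j),s)$ and $L=\sum_i\lambda_i^-\bar a_{t,i}$. Integrating (C3) and using (C4) gives

$$u_*-u_0\ge(1-0.55u_*)L,\qquad\sum_jp_t(j)u_j-u_0\le e^{u_*/4}L.$$

In particular, $u_0<1$ and $g(h0)=1-u_0$. Also $g(hj)\ge1-u_j$ for every $j$. For $0\le u_*<1$,

$$(1-u_*)e^{u_*/4}\le\frac{1-u_*}{1-u_*/4}\le1-0.55u_*.$$

Combining these inequalities,

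$$g(h)\big(g(h0)-\bar g(h)\big)\le(1-u_*)e^{u_*/4}L\le u_*-u_0=g(h0)-g(h).$$

This is (A1), so $g$ is a certificate.

**Step 4 (initial value).** Put $\tilde v=\sqrt{2K/\Gamma}$. If $\tilde v\ge1$, the asserted bound exceeds one and there is nothing to prove. Otherwise, since $s_i^0\le\Gamma$,

$$s_i^0(1-\tilde v/2)+K/\tilde v\le\Gamma.$$

Thus $v(\Gamma,s_i^0)\le\tilde v$ for every $i$, and

$$1-g(\varnothing)\le m^{1/q}\tilde v\le\sqrt{88e\ln(2m)/\Gamma}\le16\sqrt{\ln(2m)/\Gamma}.$$

Inequality (A6) and Proposition 1(b) complete the proof. □

**Proof of (b). Step 1 (consecutive seasons).** Take $m$ consecutive blocks of ν binary periods, each with its own budget Γ, and let $p_t(1)=\Gamma/\nu$. Applying (B4) within each block shows that $p\in\mathcal P(U)$.

At the end of a block, $R_p$ has the same value $\eta>0$ on all admissible histories. By (5), the function $R_p/\eta$ obeys the single-budget recursion within that block, with shock probability $\eta\Gamma/\nu$. Lemma B2, applied block by block, gives $R_p(U)\to\eta_m$ as $\nu\to\infty$, with $\eta_m$ defined by (15). Put $b_i=1-\eta_i$. The supremum of β is then at least $b_m$.

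**Step 2 (estimate).** The sequence $b_i$ is increasing. Suppose that $b_m\le1/2$. Use $\Gamma!\le e\,\Gamma^{\Gamma+1/2}e^{-\Gamma}$, and $b+\ln(1-b)\ge-b^2$ on $[0,1/2]$. For $i<m$,

$$B(\Gamma,\eta_i\Gamma)\ge\mathbb P(N(\eta_i\Gamma)=\Gamma)=\frac{e^{-\Gamma}\Gamma^\Gamma}{\Gamma!}\,e^{\Gamma(b_i+\ln(1-b_i))}\ge\frac{e^{-\Gamma b_m^2}}{e\sqrt\Gamma}.$$

Now $b_m=\sum_{i<m}\eta_iB(\Gamma,\eta_i\Gamma)$ and $\eta_i\ge1/2$. With $\xi=b_m\sqrt\Gamma$ and $\ell=\ln(2m)$, it follows that

$$\xi e^{\xi^2}\ge\frac m{2e}=\frac{e^\ell}{4e}.$$

If $\xi<\sqrt\ell/5$, this would imply $\sqrt\ell\,e^{-0.96\ell}>5/(4e)>0.45$. However, the maximum of $\sqrt\ell\,e^{-0.96\ell}$ over $\ell>0$ is $(1.92e)^{-1/2}<0.44$. Hence $\xi\ge\sqrt\ell/5$. □

**Proof of (c).** Fix $p\in\mathcal P(U\cap U')$, which lies in both $\mathcal P(U)$ and $\mathcal P(U')$. Let $o=1/R_p-1\in[0,\infty]$ for $U$, and define $o'$ likewise for $U'$. Whenever $o(h)<\infty$, recursion (5) reads

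$$o(h)=o(h0)+\sum_jp_t(j)\frac{o(hj)-o(h0)}{1+o(hj)}.\tag{C5}$$

The fraction is read as $1$ when $o(hj)=\infty$, and it is nonnegative by (A4). For a function written as $1/(1+o)$, inequality (A1) is (C5) with "$\ge$" in place of "$=$".

Put $g=1/(1+o+o')$. A history is admissible for $U\cap U'$ exactly when it is admissible for both sets, since it can be completed with zeros. If $g(h)>0$, then $h$ is unblocked for both sets, and hence for their intersection.

Each fraction in (C5) formed from $o+o'$ is at most the sum of the fractions formed from $o$ and $o'$. For finite values this holds because the denominator is larger. If a value is infinite, one of the two fractions already equals one. Thus $g$ is a certificate, and (A6) gives

$$1/R_p(U\cap U')-1\le\big(1/R_p(U)-1\big)+\big(1/R_p(U')-1\big).$$

Taking suprema over $p$ and applying Proposition 1(b) proves (14). □

## Appendix D. Proofs of the Corollaries

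**Proof of Corollary 1.** (a) Apply (B4) to $y_t=|z_t|$ and restore the signs. This represents each $z\in U$ as the mean of an integer point $\zeta\in U$. By convexity in $z$, restricting $U$ to its integer points leaves $V_S$ unchanged. It cannot increase $V_A$. The upper bounds follow.

For sharpness, take instance (A5) with the marginals of Lemma B2 and $s_i=\gamma_i$. The policy in Appendix A uses only values $\delta_t(1)\le M:=1/\min_tp_t(1)$. Restrict the decisions to this range, set $C_t=1-\delta_t(1)/M$, and divide the cost by $M$. On binary states, the resulting cost agrees with

$$F(C,z)=\sum_t(z_t-C_t)^++\Big(\frac1M-\sum_tp_t(1)(1-C_t)\Big)^+.$$

This function is jointly convex and piecewise linear, and it equals (9) for a single budget. It has $V_0=0$ and $V_S\ge1/M$.

Extend the binary policy by $\tilde\pi(z)=\mathbb E\,\pi(\zeta)$, where ζ is obtained from (B4) with $y_t=z_t^+$. The extension satisfies Assumption A4, because $\zeta_1,\dots,\zeta_{t-1}$ depend only on θ and $z_1,\dots,z_{t-1}$. By Jensen's inequality,

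$$F(\tilde\pi(z),z)=F(\tilde\pi(z),z^+)\le\mathbb E\,F(\pi(\zeta),\zeta)=R_p(U_{\mathrm{bin}})/M,$$

where $U_{\mathrm{bin}}$ is the binary uncertainty set. The share is therefore at least $1-R_p(U_{\mathrm{bin}})$, and Lemma B2 applies.

(b) Let $\alpha<V_S$. The relatively open sets $\{x\in X:F(x,z)>\alpha\}$, for $z\in U$, cover $X$. Choose a finite subcover, and retain only the nominal states and the states occurring in it. The resulting finite instance has the same $V_0$, static value at least α, and adaptive value at most $V_A$. Apply Theorem 3(a) and let $\alpha\uparrow V_S$. □

**Proof of Corollary 2.** Apply (A7) to $\varphi_i(x)=\max_{z^i}F_i(x,z^i)$, and let μ be a maximiser. Because the rows have separate state sequences, the quantity to be bounded is the static value of $F=\sum_i\mu_iF_i$ on the product of their uncertainty sets. This product has the form (13). For this instance, $V_0\ge0$ and $V_A\le1$. Theorem 3(a) gives $(1-b)V_S\le V_A-bV_0\le1$. □

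**Proof of Corollary 3.** By the duality argument of [1,3], the static problem is

$$\min\Big\{f_0(x)+\Gamma\lambda+\sum_t\mu_t:\ x\in X,\ \lambda\ge0,\ \mu_t\ge f_t(x_1,\dots,x_t;j)-\lambda a_t(j)\ \ \forall t,j\Big\}.$$

This is a linear programme of polynomial size. If $B(\Gamma,\Gamma)\le\varepsilon/(1+\varepsilon)$, then (8) and $V_0\ge0$ give $V_S\le(1+\varepsilon)V_A$.

Otherwise $\Gamma=O(1+\varepsilon^{-2})$, and $|U|\le(\sum_t|Z_t|)^\Gamma$ is polynomial for fixed ε. The adaptive problem is then solved exactly by a linear programme with one decision vector for each admissible history. □
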